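# Matroids, Exchanges, and Non-Additive Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair optimization over matroids usually selects one balanced set and discards the remaining elements. We study the case in which every element must be used, every part must be a base, and fairness is measured by set functions that need not be additive. Suppose that the ground set of a rank-$r$ matroid splits into $k$ bases, where $k$ is a prime power. We show that for any $d$ set functions with marginals in $[-1,1]$, some partition into $k$ bases equalizes all of them up to $O(d^3k^4\sqrt r\log(kr))$. Along the way we obtain an approximate form of the basis swapping conjectures of Gabow and White: in every matroid, any two bases can trade places through symmetric exchanges of size $O(\sqrt r\log r)$, and the exchanges can be found in polynomial time. For matroids representable in characteristic zero, we show that exchanges of single elements suffice.

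## 1 Introduction

Many decision systems divide a collection of items rather than choose from it. Students are split into classes, employees into teams, and records into data shards. Each part has to be usable on its own, and no part should be much better than another.

Matroids are a convenient language for the first requirement. They can express that a team fills a list of roles, that a set of links connects a network, or that a set of measurements has full rank. Chierichetti et al. [2019] combined matroid constraints with *balance*: the elements have colors, and each color must make up between an $\alpha$ and a $\beta$ fraction of the chosen set. Their algorithm for two matroids rebalances a solution along augmenting paths, and it may drop elements while doing so.

A partition is harder to rebalance, because an element that leaves one part must enter another. This can set off a long chain of forced moves that destroys the balance just achieved. Moreover, the quality of a part is often not a sum over its elements. It may be the number of distinct feature values present, the size of a largest matching, or the rank in a second matroid.

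Already for two parts and one function, the question leads to an old problem. Suppose that we could pass from a partition $(A,B)$ to the partition $(B,A)$ in small steps, with both parts always bases. Then $f(A)-f(B)$ would change sign along the way, and some step would be nearly fair. Conjectures of Gabow [1976] and White [1980] predict that single exchanges are enough for such a swap, and this is open for general matroids. The multiple exchange theorem of Greene [1973] gives a swap with exchanges of size $\lceil r/2\rceil$. We are not aware of an earlier $o(r)$ bound that holds for all matroids.

**Our contributions.** Call a set function *Lipschitz* if adding one element changes its value by at most one. We assume neither monotonicity nor submodularity.

We first allow a few elements to be discarded. Suppose that $k$ is a prime power, the ground set splits into $k$ bases, and $d$ Lipschitz functions are given. Then there are $k$ disjoint independent sets that miss only $O(d^2k^2)$ elements and on which the values of each function differ by $O(d^2k^2)$ (Theorem 8).

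Our main results discard nothing. In any matroid, two bases can be swapped by symmetric exchanges of at most $2\sqrt r\log(2r)+4$ elements from each base, in deterministic polynomial time (Theorem 12). This gives an efficient way to equalize one Lipschitz function on two bases up to $O(\sqrt r\log r)$ (Corollary 13). For a prime power $k$ and $d$ Lipschitz functions, we prove that some partition into $k$ bases equalizes all the functions up to $O(d^3k^4\sqrt r\log(kr))$ (Theorem 16). Given enough slack in the color proportions, the bases can therefore be $(\alpha,\beta)$-balanced and approximately envy-free at the same time (Corollary 17). Theorems 8 and 16 are existence results.

Finally, we prove that single exchanges suffice to swap two bases of any matroid representable in characteristic zero (Theorem 18). For these matroids, the error for two parts and one function is at most $2$.

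**Related work.** For selecting a single set subject to two matroids, Balasubramanian et al. [2026] round a fractional solution in polynomial time with a logarithmic additive loss per color. Their output, like that of Chierichetti et al. [2019], need not be a base.

Fair partitions into bases have mostly been studied for additive functions. Akrami et al. [2025] proved the conjecture of Fekete and Szabó [2011] that any one set can be spread evenly over the bases. They also handled two disjoint sets, and conjectured an error depending only on the number of disjoint sets. Bérczi et al. [2026] equalized one nonnegative additive function up to its largest weight. These results hold for every $k$ and have smaller error than ours, but they rely on additivity. We do not settle the conjecture of Akrami et al.

The work closest to ours is a recent preprint [EPCC, 2026]. For any number of parts, it approximately equalizes a Lipschitz function while guaranteeing that each part has rank at least $r/2$. For a prime power number of parts, we guarantee rank $r-O(d^2k^2)$ with an error independent of $r$, and full rank with an error sublinear in $r$. Without a matroid constraint, non-additive discrepancy was studied by Dupré la Tour and Fujii [2025] and Hollender et al. [2025].

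Swapping by single exchanges is known for several classes, including regular matroids, for which Bérczi et al. [2024] prove the stronger conjecture of Gabow that each element needs to move only once. Akrami et al. [2025] survey these results. White's more general conjecture, that any two pairs of bases with the same multiset union are connected by single exchanges, was refuted by Larson; see Bérczi et al. [2026].

We use three ideas from earlier work. The first is the topological method of necklace splitting [Alon, 1987]. The second is region growing [Leighton and Rao, 1999]. The third is an exchange theorem of Oki and Schwarcz [2025], who also used determinant identities to obtain additive equitability in characteristic zero.

## 2 Preliminaries

Let $M$ be a matroid of rank $r\ge1$ whose ground set $E$ is a disjoint union of $k\ge2$ bases, and let $n=|E|=kr$. Algorithms access $M$ through an independence oracle. Logarithms are to base two. We refer to Schrijver [2003] for standard facts about matroids.

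An *assignment* $I$ places some of the elements into disjoint parts $I_1,\dots,I_k$. We identify $I$ with the set of pairs $\{(e,a):e\in I_a\}$, so that inclusions and intersections of assignments make sense. We write $U(I)$ for the set of unassigned elements and call $|U(I)|$ the *deficiency* of $I$. The *distance* between two assignments is the number of elements that they treat differently. A *base partition* is an assignment whose parts are all bases of $M$.

**Definition 1** (Equitability). *An assignment $I$ is $h$-equitable for $f_1,\dots,f_d:2^E\to\mathbb R$ if $|f_i(I_a)-f_i(I_b)|\le h$ for all $i,a,b$.*

Our proofs fix the parts of some elements, after which different parts see different matroids. Let $N=(N_1,\dots,N_k)$ be matroids on a set $V$ whose ranks sum to $|V|$. An assignment $I$ is *feasible* if each $I_a$ is independent in $N_a$. It is a *solution* if it also has deficiency zero, in which case each $I_a$ is a base of $N_a$. We call $N$ an *instance* if it has a solution. The base partitions are the solutions of $(M,\dots,M)$.

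If an assignment $A$ is contained in a solution, we write $N/A$ for the instance on $U(A)$ whose matroids are $(N_a/A_a)|U(A)$. Its feasible assignments correspond to the feasible assignments of $N$ that contain $A$.

**Definition 2** (Exchange graph). *The exchange graph of a feasible assignment $I$ has vertex set $V$. Consider an element $e$ and an index $a$ with $e\notin I_a$. If $I_a+e$ is independent in $N_a$, then $e$ is a sink. Otherwise $e$ has an arc to every other element of the unique circuit of $N_a$ in $I_a+e$.*

Suppose that $U(I)=\{e_0\}$. The matroid partition algorithm [Edmonds, 1965; Schrijver, 2003, Section 42.3] gives two facts. First, since a solution exists, there is a path from $e_0$ to a sink. Second, if $e_0,\dots,e_t$ is a shortest such path, we obtain a solution by moving each $e_i$ with $i<t$ to the part of $e_{i+1}$, and moving $e_t$ to a part that makes it a sink. We denote this solution by $\mathrm{rep}(I)$. For a solution $P$ we set $\mathrm{rep}(P)=P$.

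Let $\lambda(I)$ be the distance from $I$ to a nearest solution.

**Lemma 3.** *If $I$ is feasible and has deficiency one, then a shortest path from its unassigned element to a sink has exactly $\lambda(I)$ vertices. In particular, $\mathrm{rep}(I)$ is a nearest solution.*

*Proof.* The solution $\mathrm{rep}(I)$ differs from $I$ exactly on the path, so the path has at least $\lambda(I)$ vertices. Conversely, let $P$ be a nearest solution. The instance $N/(I\cap P)$ has $\lambda(I)$ elements, and the exchange graph of $I\setminus P$ in it has a path from the unassigned element to a sink. Its arcs and sinks are also arcs and sinks for $I$ in $N$. □

## 3 Warmup: Discarding a few elements

In this section we equalize the functions on feasible assignments of small deficiency. The main step is to show that such assignments can be deformed into one another continuously.

**Definition 4** (Family). *A family over a compact metric space $Z$ gives an assignment $H(z)$ for each $z\in Z$, such that $\{z:(e,a)\in H(z)\}$ is open for every pair $(e,a)$. Its deficiency is the largest deficiency of any $H(z)$.*

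Thus an element is unassigned at the moment when it changes parts. We record four elementary facts.

*Gluing.* A family is a continuous map into a finite topological space. Hence families over finitely many closed sets that agree on the overlaps combine into one family.

*Fine triangulations.* The open sets $\{z':H(z')\supseteq H(z)\}$ cover $Z$. By the Lebesgue number lemma, there is an $\varepsilon>0$ with the following property: the intersection of $H$ over any nonempty set of diameter at most $\varepsilon$ has deficiency at most that of $H$. We call a triangulation *fine* for $H$ if, for every simplex, the closed stars of its vertices have a union of diameter at most $\varepsilon$.

*Nearby vertices.* In a triangulation with at most $q$ vertices per simplex, let $b_v(z)$ be the barycentric coordinate of $z$ at the vertex $v$, and let
$$\Gamma(z)=\{v:b_v(z)\ge 1/(2q)\}.$$
This set is nonempty and lies in every simplex containing $z$. Moreover, $\Gamma(z')\subseteq\Gamma(z)$ for all $z'$ near $z$.

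*Collars.* Let $H$ be a family over the unit sphere $\mathbb S^{j-1}$, and let $H'$ be a family over the unit ball $\mathbb B^j$. Use $H'(z)$ for $|z|<1$, use $H(z)\cap H'(z)$ for $|z|=1$, and use $H(z/|z|)$ for $1<|z|\le2$. After rescaling, this is a family over the ball that extends $H$. We say that it *joins* $H$ to $H'$.

We next describe how to move toward a target. Fix an instance $N$, a solution $P$, and a linear order $<$ on $V$. For a feasible $I$ and a set $S\subseteq V$, define
$$R(I,S)=\bigcup_a\Big\{e\in I_a: e\in \mathrm{span}_{N_a}\big((S\cap P_a)\cup\{e'\in I_a:e'<e\}\big)\Big\}.$$
These are the elements displaced from $I$ when the elements of $S$ claim their places in $P$.

**Lemma 5.** *The set $R=R(I,S)$ has the following properties.*

1. *It can only grow when $I$ or $S$ grows.*
2. *For each $a$, the sets $I_a\setminus R$ and $S\cap P_a$ are disjoint, and their union is independent in $N_a$. Moreover, $|R|\le|S|$.*
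3. *For each feasible $I$, the elements of $V$ can be listed so that every prefix $S$ has at most one element outside $R(I,S)\cup U(I)$.*

*Proof.* The first property is immediate. For the second, extend $S\cap P_a$ greedily by the elements of $I_a$ in increasing order. The accepted elements are exactly those of $I_a\setminus R$. The result spans $I_a$, so $|I_a\setminus R|+|S\cap P_a|\ge|I_a|$. Summing over $a$ gives $|R|\le|S|$.

For the third property, build the list one element at a time. If the current prefix $S$ misses an element of $R(I,S)\cup U(I)$, append such an element. Otherwise append any remaining element and call it *fresh*. By monotonicity, only fresh elements can lie outside $R(I,S)\cup U(I)$. It therefore suffices to show that $S=R\cup U(I)$ whenever a fresh element is about to be appended.

At such a moment $R\cup U(I)\subseteq S$. The sets $(I_a\setminus S)\cup(S\cap P_a)$ are then independent by the second property, and they cover $V$, so they are bases. The independent set $(I_a\setminus R)\cup(S\cap P_a)$ contains the $a$th of these bases, so it equals that base. Hence $I_a\setminus R=I_a\setminus S$ for each $a$, and $S=R\cup U(I)$. □

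**Lemma 6.** *Let $j\ge1$. In any instance, a family of feasible assignments over $\mathbb S^{j-1}$ of deficiency at most $m$ extends to a family of feasible assignments over $\mathbb B^j$ of deficiency at most $m+2j$.*

*Proof.* Let $H$ be the family, and take a fine triangulation, with $q=j$. For each vertex $v$, let $I^v$ be the intersection of $H$ over the closed star of $v$. Put
$$I^-(z)=\bigcap_{v\in\Gamma(z)}I^v,\qquad I^+(z)=\bigcup_{v\in\Gamma(z)}I^v.$$
Both are contained in $H(z)$, so both are feasible. By fineness, $I^-(z)$ has deficiency at most $m$.

Let $\mathrm{pos}_v(e)\in\{1,\dots,|V|\}$ be the position of $e$ in the list that Lemma 5 gives for $I^v$. For $z\in\mathbb S^{j-1}$ and $s\in[0,1]$, define
$$t_v=s\,(|V|+1)\,(2j\,b_v(z)-1),$$
$$S^+=\{e:\mathrm{pos}_v(e)\le t_v\text{ for some }v\},\qquad S^-=\{e:\mathrm{pos}_v(e)<t_v\text{ for some }v\},$$
and $R=R(I^+(z),S^+)$. The assignment $H'(z,s)$ follows $P$ on $S^-$, follows $I^-(z)$ outside $S^+\cup R$, and leaves all other elements unassigned. It is feasible by Lemma 5(2).

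When we move from $(z,s)$ to a sufficiently close point, $S^-$ and $I^-$ can only grow, while $S^+$, $I^+$, and hence $R$ can only shrink. So $H'$ is a family.

We now bound its deficiency. Let $U=U(I^-(z))$. Only the at most $j$ vertices of $\Gamma(z)$ contribute to $S^+$, and each contributes a prefix of its list. Thus $|S^+\setminus S^-|\le j$. By Lemma 5(1) and 5(3), each of these prefixes has at most one element outside $R\cup U$. Since $|R|\le|S^+|$,
$$|R\setminus S^+|\le|S^+\setminus R|\le|S^+\cap U|+j.$$
Every unassigned element lies in $S^+\setminus S^-$, in $R\setminus S^+$, or in $U\setminus S^+$. The deficiency is therefore at most $|U|+2j\le m+2j$.

At $s=1$ we have $S^-=V$, because some $b_v(z)$ is at least $1/j$. Hence $H'(z,1)=P$ for all $z$, and $H'$ is a family over the ball, with radial coordinate $1-s$. On the boundary, $H'(z,0)=I^-(z)\subseteq H(z)$. Joining $H$ to $H'$ completes the proof. □

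Now let $k=p^t$ for a prime $p$. Index the parts by the group $G=(\mathbb Z_p)^t$, which acts on assignments by translating the indices. Let $D=d(k-1)$, and let $J$ be the simplicial join of $D+1$ copies of $G$. This complex has dimension $D$ and is $(D-1)$-connected, and $G$ permutes its simplices freely. A family over $J$ is *equivariant* if $H(gz)=gH(z)$ for all $g\in G$ and $z\in J$.

We use the following theorem of Volovikov [1996]. If $W$ is a real representation of $G$ of dimension $D$ with no nonzero fixed vector, then every continuous equivariant map $J\to W$ has a zero.

**Lemma 7.** *Let $f_1,\dots,f_d$ be Lipschitz, and let $H$ be an equivariant family over $J$ of deficiency at most $\rho$. Then for some $z\in J$, every assignment containing $H(z)$ is $2\rho$-equitable.*

*Proof.* Give $J$ a $G$-invariant metric, and take $\varepsilon$ as in the definition of fine triangulations. Let
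$$y_{e,a}(z)=\min\Big\{1,\ \tfrac2\varepsilon\,\mathrm{dist}\big(z,\{z':(e,a)\notin H(z')\}\big)\Big\},$$
where the distance to the empty set is infinite. Let $F_{i,a}(z)$ be the expected value of $f_i$ on a random set that contains each $e$ independently with probability $y_{e,a}(z)$. The map
$$z\mapsto\Big(F_{i,a}(z)-\tfrac1k\sum_bF_{i,b}(z)\Big)_{i,a}$$
is continuous and equivariant. Its values are $d\times k$ matrices with zero row sums. These form a representation of dimension $D$ with no nonzero fixed vector. So there is a point $z$ at which each $F_{i,a}(z)$ is independent of $a$.

Let $A$ be the intersection of $H$ over the ball of radius $\varepsilon/2$ around $z$. It has deficiency at most $\rho$. If $(e,a)\in A$, then $y_{e,a}(z)=1$ and $y_{e,b}(z)=0$ for $b\ne a$. Now let $I\supseteq H(z)\supseteq A$. The random set defining $F_{i,a}(z)$ differs from $I_a$ only within $U(A)$. Hence $|f_i(I_a)-F_{i,a}(z)|\le\rho$ for all $i$ and $a$. □

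**Theorem 8.** *Let $k$ be a prime power, let $E$ be a disjoint union of $k$ bases of $M$, and let $f_1,\dots,f_d$ be Lipschitz. Put $D=d(k-1)$. Then there are $k$ disjoint independent sets that cover all but at most $D(D+1)$ elements and are $2D(D+1)$-equitable.*

*Proof.* We build an equivariant family of feasible assignments of $(M,\dots,M)$ over $J$, one dimension at a time. Fix a base partition $P$, and give the vertex $g$ of each copy of $G$ the assignment $gP$. In dimension $j$, choose one simplex from each orbit, extend over it by Lemma 6, and translate the extension to the rest of the orbit. Translation preserves feasibility because all parts have the same matroid. The final deficiency is at most $\sum_{j=1}^D2j=D(D+1)$. Now apply Lemma 7. □

## 4 Partitions into bases

To obtain bases we must put the discarded elements back, and the augmenting paths that do this may be long. The main idea is to turn a long path into progress. A long shortest path crosses a thin layer of the exchange graph. If we *pin* this layer, that is, fix the parts of its elements, then the instance falls into two independent pieces. After about $\sqrt n\log n$ elements have been pinned, all augmenting paths are short.

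Pinning breaks the symmetry between the parts, which Lemma 7 needs. Our first lemma shows that the damage is proportional to the number of pinned elements. Its two-base case is an exchange theorem of Oki and Schwarcz [2025]. We include a proof for completeness.

**Lemma 9.** *Let $P$ be a base partition, let $T\subseteq E$, and let $\pi$ be a permutation of the parts. There is a base partition within distance $2(k-1)|T|$ of $P$ that agrees with $\pi P$ on $T$. It can be found in polynomial time.*

*Proof.* Every permutation is a product of at most $k-1$ transpositions. It thus suffices to consider two disjoint bases $A$ and $B$, and to move $X=T\cap A$ and $Y=T\cap B$ to the opposite sides while moving at most $2(|X|+|Y|)$ elements in total.

Let $V=(A\cup B)\setminus T$, $N_1=(M/Y)|V$, and $N_2=(M/X)|V$. The pair $(B\setminus Y,A\setminus X)$ is a solution of $(N_1,N_2)$. Let $w$ be the indicator of $A\setminus X$, and choose a solution $(C_1,C_2)$ maximizing $w(C_1)$. This is a weighted intersection problem for $N_1$ and the dual of $N_2$, so it can be solved in polynomial time. By the weight splitting theorem [Frank, 1981], we can write $w=u-v$ so that $C_1$ is a $u$-maximum base of $N_1$ and $C_2$ is a $v$-maximum base of $N_2$. Adding the same constant to $u$ and $v$, we may assume that both are nonnegative.

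Let $F_a(u)$ denote the maximum $u$-weight of a base of $N_a$. Then
$$w(C_1)=F_1(u)+F_2(v)-v(V),$$
$$|A\setminus X|=u(A\setminus X)+v(B\setminus Y)-v(V)\le F_2(u)+F_1(v)-v(V).$$
For $Z\subseteq V$, let $\delta_a(Z)=\mathrm{rk}_M(Z)-\mathrm{rk}_{N_a}(Z)$. By submodularity $\delta_a$ is nondecreasing, and $\delta_1(V)\le|Y|$. Define $\hat\delta_a(u)=\int_0^\infty\delta_a(\{e:u_e>\theta\})\,d\theta$. The greedy algorithm gives $F_a(u)=\int_0^\infty\mathrm{rk}_{N_a}(\{e:u_e>\theta\})\,d\theta$. Subtracting the first display from the second, we get
$$|A\setminus X|-w(C_1)\le\big(\hat\delta_1(u)-\hat\delta_1(v)\big)-\big(\hat\delta_2(u)-\hat\delta_2(v)\big).$$
Since $v\le u\le v+1$, the first bracket is at most $\hat\delta_1(v+1)-\hat\delta_1(v)=\delta_1(V)\le|Y|$, and the second is nonnegative. Thus the bases $C_1\cup Y$ and $C_2\cup X$ arise from $A$ and $B$ by exchanging at most $|X|+|Y|$ elements of each. □

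Fix a parameter $\gamma\in(0,1]$, and let
$$\ell=2+\frac{2\log n}{\gamma}.$$

**Lemma 10.** *Let $N$ be an instance on a set $V$ of at most $n$ elements. Let $I$ be feasible, with deficiency one and $\lambda(I)>\ell$, and let $P=\mathrm{rep}(I)$. Then $V$ can be partitioned into nonempty sets $Z,L,W$ with $|L|\le\gamma\min\{|Z|,|W|\}$ such that the following holds. There are instances on $Z$ and on $W$, consisting of minors of the $N_a$, such that the solutions of $N$ agreeing with $P$ on $L$ are exactly the unions of $P|_L$, a solution on $Z$, and a solution on $W$.*

*Proof.* Write $\lambda=\lambda(I)$, and let $e_0,\dots,e_{\lambda-1}$ be the path that defines $P$. Let $L_i$ be the set of vertices at distance $i$ from $e_0$ in the exchange graph, so that $e_i\in L_i$. Put $Z_i=L_0\cup\dots\cup L_{i-1}$ and $W_i=V\setminus(Z_i\cup L_i)$. For $1\le i\le\lambda-2$, all three sets are nonempty.

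Suppose that $|L_i|>\gamma\min\{|Z_i|,|W_i|\}$ for all these $i$. The indices with $|Z_i|\le|W_i|$ form an initial segment, on which $|Z_{i+1}|>(1+\gamma)|Z_i|$. For the other indices, $|W_{i-1}|>(1+\gamma)|W_i|$. Since $1+\gamma\ge2^\gamma$, there are at most $(\log n)/\gamma$ indices of each kind. This gives $\lambda\le\ell$, a contradiction. So some $i$ satisfies the size bound, and we take $Z=Z_i$, $L=L_i$, and $W=W_i$.

Let $N'=N/(P|_L)$. The set $Z$ has no sinks, and every arc from $Z$ ends in $Z\cup L$. Hence, for each $a$, the set $I_a\cap(Z\cup L)$ spans $Z$ in $N_a$. On $L$, the assignments $I$ and $P$ differ only at $e_i$. Therefore
$$\sum_a\mathrm{rk}_{N'_a}(Z)\le\sum_a|I_a\cap(Z+e_i)|=(|Z|-1)+1=|Z|.$$
A solution of $N'$ covers $Z$ by independent sets, so its $a$th part meets $Z$ in a base of $N'_a|Z$. The rest of that part is then a base of $N'_a/Z$. Conversely, a base of $N'_a|Z$ and a base of $N'_a/Z$ together form a base of $N'_a$. The required instances are $(N'_a|Z)_a$ and $(N'_a/Z)_a$. □

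We apply Lemma 10 repeatedly. We maintain a set $T$ of pinned elements and an instance $N$ on $E$ that is a direct sum of smaller instances, called *blocks*. Initially $T=\emptyset$ and the only block is $(M,\dots,M)$.

Suppose that $I$ is feasible for $N$, has deficiency one, and satisfies $\lambda(I)>\ell$. It restricts to a solution on all blocks but one. To *refine $N$ at $I$*, we apply Lemma 10 to the exceptional block and add $L$ to $T$. We replace the block by the instances on $Z$ and $W$, together with a one-element block for each $e\in L$. In this block, $e$ is a loop for every part except its part in $\mathrm{rep}(I)$.

**Lemma 11.** *Any sequence of refinements has length at most $n$ and ends with $|T|\le\gamma n\log n$. Throughout, the solutions of $N$ are exactly the base partitions that put the elements of $T$ in their pinned parts.*

*Proof.* Each refinement pins a new element, and the description of the solutions follows from Lemma 10 by induction. To pay for $L$, charge $\gamma$ to each element of the smaller of $Z$ and $W$. The block of a charged element shrinks by a factor of at least two, so each element is charged at most $\log n$ times. □

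### 4.1 Swapping two bases

Let $k=2$, and write $\bar P$ for the base partition $P$ with its parts interchanged.

A *sweep* from a solution $P$ to a solution $Q$ is the following sequence of feasible assignments, starting at $I=P$. If $I$ is a solution other than $Q$, unassign an element on which $I$ and $Q$ differ. If $I$ has an unassigned element $e$, put $e$ in the part $a$ with $e\in Q_a$. If this creates a circuit, unassign an element of the circuit that is not in $Q_a$. Every assignment in the sweep has deficiency at most one, and consecutive assignments are at distance at most two. The number of elements placed as in $Q$ never decreases, and it increases at least every second step. So the sweep reaches $Q$ within $2n$ steps.

Algorithm 1 sweeps toward a solution near $\bar P$ and repairs each assignment on the way. When a repair becomes too long, it refines the instance and starts a new sweep.

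**Algorithm 1** Swapping two bases

**Input:** A base partition $(A,B)$
**Output:** A sequence of base partitions from $(A,B)$ to $(B,A)$

1. Set $P\leftarrow(A,B)$, $N\leftarrow(M,M)$, and $T\leftarrow\emptyset$. Let $\mathcal W$ be the sequence consisting of $P$.
2. By Lemma 9, find a base partition $Q$ within distance $2|T|$ of $\bar P$ that agrees with $P$ on $T$.
3. Compute a sweep $P=I^0,I^1,\dots,I^t=Q$ in $N$.
4. If $\lambda(I^i)>\ell$ for some $i$, take the first such $i$. Append $\mathrm{rep}(I^1),\dots,\mathrm{rep}(I^i)$ to $\mathcal W$, set $P\leftarrow\mathrm{rep}(I^i)$, refine $N$ at $I^i$, and go to Step 2.
5. Otherwise return $\mathcal W$, then $\mathrm{rep}(I^1),\dots,\mathrm{rep}(I^t)$, and then $\mathcal W$ in reverse order with the parts interchanged.

**Theorem 12.** *Let $A$ and $B$ be bases of any matroid, with $|A\setminus B|=r\ge1$. There is a sequence of $O(r^2)$ pairs of bases from $(A,B)$ to $(B,A)$ in which each step exchanges at most $2\sqrt r\log(2r)+4$ elements of one base for equally many elements of the other. It can be found in deterministic polynomial time.*

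*Proof.* Contract $A\cap B$ and delete the elements outside $A\cup B$. Then $(A,B)$ becomes a base partition with $n=2r$. Run Algorithm 1 with $\gamma=1/\sqrt r$.

The partition $P$ is always the last term of $\mathcal W$ and a solution of $N$. By Lemma 11, $Q$ is also a solution of $N$, so the sweep is defined. The same lemma bounds the number of refinements by $n$. This gives the bound on the length of the sequence. All matroids in the blocks of unpinned elements are minors of $M$, so each step takes polynomial time.

Whenever the algorithm uses $\mathrm{rep}(I^i)$, we have $\lambda(I^{i-1})\le\ell$, and hence $\lambda(I^i)\le\ell+2$. By Lemma 3, the distance between $\mathrm{rep}(I^{i-1})$ and $\mathrm{rep}(I^i)$ is at most
$$\ell+2+(\ell+2)=4\sqrt r\log(2r)+8.$$
The steps of the mirrored copy of $\mathcal W$ obey the same bound. The only other step goes from $Q$ to $\bar P$, and its distance is at most $2|T|\le4\sqrt r\log(2r)$. In each step, half of the moved elements come from each base. □

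**Corollary 13.** *If $E$ is a disjoint union of two bases and $f$ is a Lipschitz function given by a value oracle, then a $(4\sqrt r\log(2r)+8)$-equitable base partition can be found in polynomial time.*

*Proof.* Let $h=4\sqrt r\log(2r)+8$. Find a base partition by the matroid partition algorithm and apply Theorem 12. Along the sequence, $f(P_1)-f(P_2)$ ends at the negative of its initial value and changes by at most $2h$ per step. So it lies in $[-h,h]$ at some term. □

### 4.2 Several functions and several parts

We now refine $N$ until no refinement is possible. Let $\Phi$ be the set of solutions of the final instance. Every feasible assignment of deficiency one is within distance $\ell$ of $\Phi$. We first extend this to larger deficiencies.

**Lemma 14.** *For every feasible assignment $I$ of the final instance with deficiency $m$, there is a $P\in\Phi$ with $|I\setminus P|\le m\ell$.*

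*Proof.* Assume $m\ge1$. For $0\le t\le m$, let $c(t)$ be the minimum of $|I\setminus I'|$ over feasible assignments $I'$ of deficiency $t$. Then $c(m)=0$ and $c(0)\le c(1)+\ell$.

Feasible assignments are the common independent sets of two matroids on the pairs $(e,a)$: the direct sum of the $N_a$, and the partition matroid that allows one pair per element. Consider the average of optimal assignments for $t-1$ and $t+1$. It lies in the base polytopes of both matroids truncated to rank $n-t$. By the matroid intersection polytope theorem [Edmonds, 1970], it is a convex combination of feasible assignments of deficiency $t$. Hence $c$ is convex, and $c(0)-c(m)\le m\,(c(0)-c(1))\le m\ell$. □

Let $k$ be a prime power and let $G$ be as in Section 3. Call an assignment *extendable* if it is contained in $gP$ for some $g\in G$ and $P\in\Phi$. This property is preserved by $G$ and by passing to subsets. By Lemmas 9 and 11, every such $gP$ is within distance
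$$\sigma=2(k-1)|T|$$
of a member of $\Phi$. The next lemma takes the place of Lemma 6.

**Lemma 15.** *Let $j\ge1$. A family of extendable assignments over $\mathbb S^{j-1}$ of deficiency at most $\rho$ extends to a family of extendable assignments over $\mathbb B^j$ of deficiency at most*
$$\rho+j\sigma+j(j+1)\big(1+(j+1)\ell\big).$$

*Proof.* Let $H$ be the family. We approximate it by a family that is feasible for $N$, extend that family over the ball, and repair the result.

Take a triangulation of the sphere that is fine for $H$. For each vertex $v$, choose $P^v\in\Phi$ with $|H(v)\setminus P^v|\le\sigma$. For each simplex $\tau$, let $A^\tau$ be the intersection of $P^v$ over the vertices $v$ of $\tau$. The intersection of $H$ over $\tau$ has deficiency at most $\rho$. Each of the at most $j$ partitions $P^v$ misses at most $\sigma$ of its pairs. Therefore
$$H(z)\cap A^\tau\text{ has deficiency at most }\rho+j\sigma\quad\text{for all }z\in\tau.\tag{1}$$

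We build a family $H'$ of feasible assignments of $N$ such that $H'(z)\supseteq A^\tau$ whenever $z\in\tau$. Set $H'(v)=P^v$, and proceed by induction on the dimension $i$ of $\tau$. If $\tau'$ is a face of $\tau$, then $A^{\tau'}\supseteq A^\tau$. So we can extend $H'$ from the boundary of $\tau$ by applying Lemma 6 to the instance $N/A^\tau$. On simplices of dimension $i$, the deficiency is at most $i(i+1)$. One more application of Lemma 6, now to $N$, extends $H'$ over the ball with deficiency at most $m=j(j+1)$.

Next take a triangulation of the ball that is fine for $H'$, with $q=j+1$. For each of its vertices $u$, Lemma 14 gives $Q^u\in\Phi$ with $|H'(u)\setminus Q^u|\le m\ell$. Define
$$H''(z)=H'(z)\cap\bigcap_{u\in\Gamma(z)}Q^u.$$
This is a family because $\Gamma$ can only shrink near $z$. Its members are extendable because $\Gamma(z)$ is nonempty. The intersection of $H'$ over a simplex containing $z$ has deficiency at most $m$, and each $Q^u$ with $u\in\Gamma(z)$ misses at most $m\ell$ of its pairs. So $H''$ has deficiency at most $\mu=m+(j+1)m\ell$.

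Finally, join $H$ to $H''$. Let $z$ lie in a simplex $\tau$ of the first triangulation. Both $A^\tau$ and $H''(z)$ are contained in $H'(z)$, so they agree on every element that both assign. By (1), the assignment $H(z)\cap H''(z)$ has deficiency at most $\rho+j\sigma+\mu$, as required. □

**Theorem 16.** *Let $k$ be a prime power, and let $M$ be a matroid of rank $r$ whose ground set is a disjoint union of $k$ bases. For any $d$ Lipschitz functions there is an $h$-equitable partition into $k$ bases, where*
$$h=O\big(d^3k^4\sqrt r\,\log(kr)\big).$$

*Proof.* Let $D=d(k-1)$ and $\gamma=D/(k\sqrt r)$. Every base partition is $2r$-equitable, which proves the theorem if $\gamma>1$. So assume $\gamma\le1$, and construct $T$ and $\Phi$ as above.

Build an equivariant family of extendable assignments over $J$ as in the proof of Theorem 8, starting from a member of $\Phi$ and using Lemma 15 in place of Lemma 6. Its deficiency is at most
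$$\rho=\sum_{j=1}^D\Big(j\sigma+j(j+1)\big(1+(j+1)\ell\big)\Big)=O(D^2\sigma+D^4\ell).$$
By Lemma 11, $\sigma\le2k\gamma n\log n=2Dk\sqrt r\log n$. Also, $\ell\le4(\log n)/\gamma=4k\sqrt r(\log n)/D$. Hence $\rho=O(D^3k\sqrt r\log n)$.

Take the point $z$ given by Lemma 7. The assignment at $z$ is extendable, so some base partition contains it. That base partition is $2\rho$-equitable. □

The same bound holds for partitions into $k$ independent sets, whenever $E$ has such a partition. To see this, add $kr-|E|$ coloops, truncate to rank $r$, and let the functions ignore the new elements.

We can now combine balance with approximate envy-freeness. Let $C$ be a set of colors, and let $S_c$ denote the elements of $S$ with color $c$. Following Chierichetti et al. [2019], call $S$ *$(\alpha,\beta)$-balanced* if $\alpha\le|S_c|/|S|\le\beta$ for every $c\in C$.

**Corollary 17.** *In the setting of Theorem 16, suppose that $k$ agents have Lipschitz valuations, and let $h$ be the bound for $d=k+|C|$. Suppose also that*
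$$\alpha+\frac hr\le\frac{|E_c|}{|E|}\le\beta-\frac hr\qquad\text{for all }c\in C.$$
*Then $E$ can be partitioned into $k$ bases that are all $(\alpha,\beta)$-balanced, such that each agent values any two of them within $h$.*

*Proof.* Apply Theorem 16 to the valuations and to the functions $S\mapsto|S_c|$. In each base, the number of elements of color $c$ is within $h$ of the average $r|E_c|/|E|$. □

For fixed $k$ and $|C|$, the required slack $h/r$ tends to zero as the rank grows.

### 4.3 Limits of rebalancing

It is essential that all parts start with the same matroid. This follows from a standard example, also noted by Bérczi et al. [2026]. Take a cycle with $2r$ edges, and let $N_1$ and $N_2$ be the partition matroids defined by its two vertex classes. The instance $(N_1,N_2)$ has exactly two solutions, namely the two orderings of its perfect matchings. Passing between them moves every element. If $f$ counts the edges of one fixed perfect matching, then the two parts of either solution differ in value by $r$.

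## 5 Single exchanges in characteristic zero

For matroids given by vectors, a determinant identity removes the dependence on $r$ from the size of the exchanges.

**Theorem 18.** *Let $A$ and $B$ be bases of a matroid representable over a field of characteristic zero. Then $(A,B)$ can be transformed into $(B,A)$ by exchanging one element of each base at a time, with both sets remaining bases. Consequently, if $A$ and $B$ partition the ground set, then every Lipschitz function has a $2$-equitable base partition.*

*Proof.* Passing to a minor, we may assume that $A$ and $B$ partition $E$ and that the elements are vectors $v_e$ in a space of dimension $r$. Introduce a variable $x_e$ for each element. Let $F(x)$ be the determinant of the $2r\times2r$ matrix whose column $e$ is $v_e$ stacked on $x_ev_e$. Laplace expansion along the last $r$ rows gives
$$F(x)=\sum_{|X|=r}c(X)\prod_{e\in X}x_e,\qquad c(X)=\pm\det(v_e)_{e\in X}\cdot\det(v_e)_{e\notin X}.$$
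Thus $c(X)\ne0$ exactly when $(X,E\setminus X)$ is a base partition.

Adding the same number to all variables amounts to a row operation, so it does not change $F$. Hence $\sum_e\partial F/\partial x_e=0$, which says that
$$\sum_{X\supseteq S}c(X)=0\qquad\text{for all }S\text{ with }|S|=r-1.\tag{2}$$

Form a graph on the sets $X$ with $c(X)\neq0$, in which two sets are adjacent if they share $r-1$ elements. Its edges are the single exchanges. Let $c'$ equal $c$ on the connected component of $A$, and zero elsewhere. The sets with nonzero terms in any one equation (2) are pairwise adjacent, so they lie in one component. Therefore $c'$ also satisfies (2).

Put $g(S)=\sum_{X\supseteq S}c'(X)$. Then $(r-|S|)\,g(S)=\sum_{e\notin S}g(S+e)$. Since the characteristic is zero, downward induction from (2) gives $g(S)=0$ for all $|S|<r$. By inclusion–exclusion,
$$c'(B)=\sum_{X\cap A=\emptyset}c'(X)=\sum_{S\subseteq A}(-1)^{|S|}g(S)=(-1)^rc'(A)\ne0.$$
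So $B$ lies in the component of $A$.

For the last claim, each single exchange changes $f(X)-f(E\setminus X)$ by at most $4$. This quantity is negated along the path, so it lies in $[-2,2]$ at some point. □

This proof gives no polynomial bound on the number of exchanges. In particular, it does not establish Gabow's conjecture that $r$ exchanges suffice.

## 6 Conclusions

We have shown that a matroid whose ground set splits into a fixed prime power number of bases can be divided into bases that agree, up to $O(\sqrt r\log r)$, on any fixed number of Lipschitz set functions. The proof uses long augmenting paths to decompose the problem, while giving up little of the symmetry between the parts. The same method swaps two bases of any matroid by exchanges of sublinear size.

We do not know whether any dependence on $r$ is necessary in Theorem 16. Removing it would prove the conjecture of Akrami et al. [2025] for prime power $k$. It also remains open to extend the theorem to all $k$, and to make it efficient beyond two parts and one function.
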